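\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\cG{\mathcal{G}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\Ropt{R^{\mathrm{opt}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Push-sum with transmission failures: the asymptotically optimal error over all networks for failure rates up to $1/10$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When messages are lost without notice, the push-sum algorithm converges to a random weighted average of its inputs. Gerencs\'er and Hendrickx bounded the expected quadratic error $R$ of these weights for two nodes. We ask how small $R$ can be on $n$ nodes when the directed graph and the transmission frequencies are chosen freely. If each message is lost with probability $p\le 1/10$, we prove that the infimum tends to $p/(3(1-p))$ as $n\to\infty$, and that a star with a slow center attains this limit. For every $0<p<1$ this star is asymptotically within a factor $4/3$ of the optimum, but for $p\ge1/2$ it is not optimal. For two symmetric nodes we also determine the error to first order in $p$.
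\end{abstract}

\section{Introduction}

The push-sum algorithm \cite{KDG} computes the average of values held by the nodes of a network using one-way asynchronous messages. Its correctness rests on conservation of mass: whatever a sender gives away is added by the receiver. An undetected transmission failure breaks this balance. Exactness can be restored by keeping running sums for every link \cite{VHD}, at the price of identifiers and additional memory. Without such a mechanism some error has to be accepted, and one would like to know how far a good choice of network can reduce it.

The closest earlier work is that of Gerencs\'er and Hendrickx \cite{GH}. They prove that the uncorrected algorithm still reaches agreement exponentially fast, and they describe the law of the limit by an invariance relation. For two symmetric nodes with failure probability $p$ they bound the expected quadratic error $R$ from both sides. Their bounds behave as $p/18$ and $79p/75$ for small $p$. Larger networks are studied there by simulation, and two problems are left open: to obtain error bounds for more nodes, and to reduce the gap for two nodes.

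The later work that we know of concerns speed. The almost sure convergence rate was identified with a gap between Lyapunov exponents in \cite{GG}, and \cite{GS} treats the rate of the running-sum variant. On the side of accuracy, Frasca and Hendrickx \cite{FH} give upper bounds for linear consensus algorithms that preserve the average in expectation. These do not apply to the ratio computed by push-sum.

In this paper we prove a lower bound on $R$ that holds for all large networks, with no assumption of symmetry, balance, bounded degree or comparable transmission frequencies (Theorem~\ref{thm:lower}). For $p\le1/10$ it matches the error of a star whose center transmits rarely (Theorem~\ref{thm:star}), so the asymptotically optimal error is exactly $p/(3(1-p))$. For larger $p$ we determine the optimum only within a factor $4/3$. Some restriction on $p$ is unavoidable, since the formula is false for $p\ge1/2$ (Theorem~\ref{thm:high}). Finally, Proposition~\ref{prp:two} closes the two-node gap to first order in $p$.

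Our starting point is the invariance relation of \cite{GH}, read as the stationarity of a smoothing process in the sense of Liggett and Spitzer \cite{LS}. Three other known ideas are used: positive correlations in monotone systems \cite{Har}, the covariance computation behind leave-one-out estimates \cite{RW,BE}, and verification functions from average cost control. We prove the versions that we need.

Section~\ref{sec:alg} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:process} develops the common tools. The lower bounds, the upper bounds and the two-node estimates are proved in Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:two}. Section~\ref{sec:concl} lists what remains open.

\section{The push-sum algorithm}
\label{sec:alg}

We use the model of \cite{GH}.

\begin{definition}
A \emph{network} consists of a strongly connected directed graph without loops on $n\ge2$ nodes, a probability distribution $\pi$ that is positive on its edges, and a failure probability $p_e<1$ for each edge $e$. Node $i$ holds a value $x_i$, initially its measurement $x_i(0)$, and a weight $w_i$, initially $1$. In each step, independently of the past, an edge $e=(i,j)$ is drawn from $\pi$ together with a variable $\chi$ that is $0$ with probability $p_e$ and $1$ otherwise. The update is
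\[
(x_i,x_j)\leftarrow\Big(\frac{x_i}2,\;x_j+\chi\frac{x_i}2\Big),\qquad
(w_i,w_j)\leftarrow\Big(\frac{w_i}2,\;w_j+\chi\frac{w_i}2\Big).
\]
\end{definition}

We rely on the following result of \cite{GH}. For every network there is a random probability vector $\tau$, determined by the sequence of steps, such that almost surely all ratios $x_j/w_j$ converge to $\sum_i\tau_ix_i(0)$. The error is measured by
\[
R=\mE\Big[n\sum_i\Big(\tau_i-\frac1n\Big)^2\Big]=\mE Q-1,\qquad\text{where } Q=n\sum_i\tau_i^2\in[1,n].
\]
For i.i.d.\ measurements of unit variance, $R/n$ is the mean square distance between the final value and the true average.

We call $a_i=\sum_j\pi_{(i,j)}$ the \emph{rate} of node $i$ and write $P_{ij}=\pi_{(i,j)}/a_i$. Only the ratios of the rates matter, so we rescale them freely.

\section{Results}
\label{sec:results}

For $0<p<1$ put $q=1-p$ and
\[
R_0=\frac{p}{3q},\qquad R_1=\frac pq\Big(\frac12-\frac1{3+\sqrt{9-8p}}\Big).
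\]
Then $\frac34R_0<R_1<R_0$, and $R_1$ is the positive solution of $q(2R+1)^2=1+R$. The quantities
\[
\gamma_i=\sum_jP_{ij}\frac{a_j}{a_i+a_j},\qquad \Gamma=\frac1n\sum_i\gamma_i
\]
measure how active the recipients are compared with the senders. Our main result is the following.

\begin{theorem}
\label{thm:lower}
Let $0<p\le\bar p<1$. There is a sequence $\eps_n\to0$, depending only on $p$ and $\bar p$, such that every network on $n$ nodes with $p\le p_e\le\bar p$ on all edges satisfies
\begin{equation}
\label{eq:lowerall}
R\ge R_1-\eps_n .
\end{equation}
If $p\le1/10$, every such network satisfies
\begin{equation}
\label{eq:lowersharp}
R\ge \frac{p}{3(1-p)}+\frac{p\,\Gamma}{1000}-\eps_n .
\end{equation}
\end{theorem}

The \emph{star with hub rate $a$} has one hub and $n-1$ leaves. Each leaf has rate $1$ and sends to the hub. The hub has rate $a$ and sends to a uniformly chosen leaf.

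\begin{theorem}
\label{thm:star}
Let $p_e=p\in(0,1)$ on all edges. For the stars on $n$ nodes with any positive hub rates tending to $0$ as $n\to\infty$, the error tends to $p/(3(1-p))$.
\end{theorem}

Let $\Ropt_n(p)$ be the infimum of $R$ over all networks on $n$ nodes with $p_e=p$ on all edges. The two theorems immediately give the next statement.

\begin{corollary}
\label{cor:opt}
For $0<p\le1/10$,
\[
\lim_{n\to\infty}\Ropt_n(p)=\frac{p}{3(1-p)},
\]
and every sequence of networks attaining this limit has $\Gamma\to0$. For every $0<p<1$, all limit points of $\Ropt_n(p)$ lie in $[R_1,R_0]$.
\end{corollary}

For $p\le1/10$, optimality thus requires a typical node to send mostly to nodes much slower than itself. Networks with equal rates, such as the homogeneous complete graphs, tori and cycles simulated in \cite{GH}, have $\Gamma=1/2$ and are not asymptotically optimal in this range.

The exact formula does not extend to all $p$.

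\begin{theorem}
\label{thm:high}
For $1/2\le p<1$ we have $\limsup_n\Ropt_n(p)<p/(3(1-p))$.
\end{theorem}

Theorem~\ref{thm:lower} is asymptotic in $n$. In the two-node setting of \cite{GH} a direct argument is available.

\begin{proposition}
\label{prp:two}
For two nodes with equal rates and failure probability $p\in(0,1)$,
\[
\frac{12p}{81-37p}\le R\le\frac{p}{4-3p},\qquad
\lim_{p\to0}\frac Rp=\sum_{m=1}^\infty\frac{2^{-\lfloor\log_2m\rfloor}}{(2m+1)^2}\approx0.152 .
\]
\end{proposition}

For $p$ close to $1$ the lower bound of \cite{GH} remains the better one.

\section{The coefficient process}
\label{sec:process}

\subsection{Stationarity}

A step with data $(i,j,\chi)$ multiplies the row vectors $x^\top$ and $w^\top$ from the right by the matrix $M$ given by
\[
(Mv)_i=\frac{v_i+\chi v_j}2,\qquad (Mv)_k=v_k\quad(k\ne i).
\]
The ratio $\sum_jx_j/\sum_jw_j$ has the same limit as the ratios $x_j/w_j$. Hence
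\begin{equation}
\label{eq:tau}
\tau=\lim_{k\to\infty}\frac{M_1\cdots M_k\one}{\|M_1\cdots M_k\one\|_1}.
\end{equation}
The matrices have positive diagonals and the graph is strongly connected. So almost surely some product $M_1\cdots M_k$ is entrywise positive, and all $\tau_i$ are positive.

Give each node $i$ an independent Poisson process of rate $a_i$ on $\mR$, whose points we call \emph{rings}. Mark each ring independently with a recipient $j$, drawn from $P_{i\cdot}$, and with a delivery indicator $\chi$ for the edge $(i,j)$. The rings in $(-\infty,t]$, listed from the latest one backwards, form an i.i.d.\ sequence of push-sum steps. They define a vector $\tau(t)$ by \eqref{eq:tau}. At a ring with matrix $M$, the vector $\tau(t)$ is parallel to $M\tau(t-)$. This is the pathwise form of the invariance relation of \cite{GH}.

We obtain a positive, right-continuous, piecewise constant process $v(t)$, $t\in\mR$, parallel to $\tau(t)$, in which a ring of $i$ with mark $(j,\chi)$ causes the single change
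\begin{equation}
\label{eq:dual}
v_i(t)=\frac{v_i(t-)+\chi v_j(t-)}2 .
\end{equation}
The process is defined up to one common positive factor, which we choose as convenient. Its direction at time $t$ depends only on the rings up to $t$ and has the law of $\tau$.

By \eqref{eq:dual}, $\|v(t)\|_\infty$ never increases, and $v_i$ loses at most half of its value at each ring of $i$. Stationarity gives bounds in the opposite directions.

\begin{lemma}
\label{lm:growth}
Let $N$ be the number of rings of node $i$ in $(s,t]$. The nonnegative variables
\[
\log\frac{\|v(s)\|_\infty}{\|v(t)\|_\infty}\qquad\text{and}\qquad\log\frac{2^Nv_i(t)}{v_i(s)}
\]
both have expectation at most $a_i(t-s)$.
\end{lemma}

\begin{proof}
Their sum is $N\log2+U(t)-U(s)$, where $U=\log(v_i/\|v\|_\infty)$ is stationary. In particular $U(t)-U(s)\ge-N\log2$. The variable $\max(U(t),-K)-\max(U(s),-K)$ has the same lower bound and has mean zero. Letting $K\to\infty$, Fatou's lemma gives $\mE[U(t)-U(s)]\le0$. Finally $\mE N\log 2\le a_i(t-s)$.
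\end{proof}

\subsection{A random walk representation}

Let a walk $X_s$, $s\ge0$, start at $j$ and read the rings backwards from time $0$. When its current node has a ring at time $-s$, it tosses a fair coin and either stays or moves to the recipient. Let $\xi_s$ be the indicator that all messages it has followed by time $s$ were delivered. Write $\mathbf E_j$ and $\mathbf P_j$ for averages over the coins only. Iterating \eqref{eq:dual} gives
\begin{equation}
\label{eq:walk}
v_j(0)=\mathbf E_j\big[\xi_s\,v_{X_s}(-s)\big].
\end{equation}
The same holds with $s$ replaced by the minimum of $s$ and the exit time from a set of nodes. When the rings are averaged as well, $X$ is a Markov chain that jumps from $i$ to $k$ at rate $a_iP_{ik}/2$.

\section{Proof of the lower bounds}
\label{sec:lower}

Throughout this section $p\le p_e\le\bar p$. We first show that the recent rings of a node make its coefficient fluctuate, whatever the rest of the network does. Then we add up these fluctuations.

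For $L\ge1$ let $\varphi(y)=\min\{(y-1)^2,L^2\}$. Given a node $i$, let $\cG$ be generated by all marked rings except those of $i$ after time $0$. Conditional expectation given $\cG$ means integrating out these rings. Define
\[
\rho_i(t)=\inf_{c>0}\mE\Big[\varphi\Big(c\,\frac{v_i(t)}{v_i(0)}\Big)\,\Big|\,\cG\Big]\in[0,1].
\]

\begin{proposition}
\label{prp:local}
Set $\Lambda^{(i)}=1+R_1$, or, if $p\le1/10$, set $\Lambda^{(i)}=1+R_0+p\gamma_i/900$. For every $\eps>0$ there are $T,L\ge1$, depending only on $\eps,p,\bar p$, such that each node $i$ of each network has a deterministic time $t_i\in[0,T/a_i]$ with
\[
\mE\rho_i(t_i)\ge1-\frac1{\Lambda^{(i)}}-\eps .
\]
\end{proposition}

The proof takes the next two subsections. There $i$ is fixed, time is scaled so that $a_i=1$, and $v$ is scaled so that $v_i(0)=1$. We write $q_j=1-p_{(i,j)}\le q$ and $\av{y}=\sum_jP_{ij}y_j$.

\subsection{Fluctuations of a single node}

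For $j\ne i$ and $t\ge0$, induction over the rings gives a decomposition
\[
v_j(t)=b_j(t)+\int_{[0,t]}v_i(s)\,\kappa_{j,t}(ds).
\]
Here the pair $(b_j,\kappa_j)$ starts from $(v_j(0),0)$ and follows the linear rule \eqref{eq:dual}, with node $i$ represented at time $t$ by the pair $(0,\delta_t)$. Thus $b_j(t)\ge0$, and $\kappa_{j,t}$ is a nonnegative measure of mass at most $1$. Both are $\cG$-measurable, change only at rings of $j$, and are halved when a message of $j$ is lost.

To control second moments we truncate at a level $B>1$. Let $u(0)=1$, and let $u$ change only at rings of $i$, according to
\[
u(t)=\frac{u(t-)+\chi Y_j(t-)}2,\qquad
Y_j(t)=\min\{b_j(t),B\}+\int_{[0,t]}u(s)\,\kappa_{j,t}(ds).
\]
If $N$ counts the rings of $i$ in $(0,T]$, then on $[0,T]$
\begin{equation}
\label{eq:ubounds}
2^{-N}\le u\le1+BN,\qquad u\le v_i .
\end{equation}
Let $\cB$ be the event that some delivered message of $i$ in $(0,T]$ goes to a node $j$ with $b_j>B$ at that time. Outside $\cB$ we have $u=v_i$ on $[0,T]$. On $\cB$ we have $2^Nv_i(T)\ge B$. Put
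\[
\iota(t)=\sum_jP_{ij}\one\{b_j(t)>B\},\qquad I=\int_0^T\iota(t)\,dt .
\]
Then $\mP(\cB\mid\cG)\ge1-e^{-(1-\bar p)I}\ge e^{-T}(1-\bar p)I$. Lemma~\ref{lm:growth} and Markov's inequality yield
\begin{equation}
\label{eq:bad}
\mP(\cB)\le\frac T{\log B},\qquad \mE I\le\frac{Te^T}{(1-\bar p)\log B}.
\end{equation}

The measures $\kappa_{j,t}$ describe the feedback from $i$ to itself through the network. This feedback cannot create negative correlations.

\begin{lemma}
\label{lm:cov}
For $s,t\in[0,T]$ we have $C(s,t):=\operatorname{Cov}(u(s),u(t)\mid\cG)\ge0$. Consequently $\operatorname{Cov}(u(t),Y_j(t)\mid\cG)\ge0$.
\end{lemma}

\begin{proof}
The function $C$ is bounded by \eqref{eq:ubounds}. For almost every $t>s$,
\[
\partial_tC(s,t)=-\frac12C(s,t)+\frac12\sum_jP_{ij}q_j\int C(s,r)\,\kappa_{j,t}(dr).
\]
Let $C_-(t)$ be the supremum of the negative part of $C$ on $[0,t]^2$. Since $C(s,s)\ge0$, variation of constants gives $C(s,t)\ge-\frac12\int_s^tC_-(r)\,dr$. By the symmetry of $C$ we get $C_-(t)\le\frac12\int_0^tC_-(r)\,dr$, and Gronwall's lemma gives $C_-=0$.
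\end{proof}

Define
\[
m(t)=\mE[u(t)\mid\cG],\qquad m_2(t)=\mE[u(t)^2\mid\cG],\qquad \Lambda=\frac{m_2}{m^2}\ge1,
\]
\[
z_j(t)=\frac{q_j\,\mE[Y_j(t)\mid\cG]}{m(t)},\qquad \zeta_j=z_j-1\ge-1 .
\]
The functions $m$ and $m_2$ are absolutely continuous. Lemma~\ref{lm:cov}, Jensen's inequality and $q_j\le q$ give
\[
m'=\frac12\av{\zeta}\,m,\qquad
m_2'\ge-\frac34m_2+m^2\Big(\frac12\av{z}+\frac1{4q}\av{z^2}\Big).
\]
Therefore
\begin{equation}
\label{eq:Lambda}
\Lambda'\;\ge\;\frac\Lambda4-\Big(\Lambda-\frac12\Big)\av z+\frac{\av{z^2}}{4q}
\;\ge\;\frac\Lambda4-q\Big(\Lambda-\frac12\Big)^2 .
\end{equation}
The last expression vanishes at $\Lambda=1+R_1$, and this will give \eqref{eq:lowerall}.

\subsection{The sharp constant}

In Lemmas~\ref{lm:G}--\ref{lm:sharp} we assume $p\le1/10$. Put
\[
\Lambda_0=1+R_0,\qquad k=\frac{2p}3,\qquad \lambda=q\Lambda_0=1-k,\qquad D=q(\Lambda-\Lambda_0).
\]
Then $k\le1/15$ and $D\ge-p/3$. The first inequality of \eqref{eq:Lambda} becomes
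\begin{equation}
\label{eq:D}
4D'\ge\av{f(D,\zeta)},\qquad f(D,\zeta)=-3D+(k-4D)\zeta+\zeta^2 .
\end{equation}
This alone would allow $D$ to stay negative, if the $\zeta_j$ stayed slightly below $0$. The coefficients of the recipients would then have to decay smoothly. But they change only when the recipients transmit, and every failure halves them. We now show that this additional noise outweighs the gain.

The processes $D$ and $z_j$ are adapted to the filtration generated by all rings up to time $0$ and the rings of the nodes $j\ne i$ up to time $t$. The process $D$ is continuous. Between rings of $j$ we have $z_j'=-\frac12z_j\av\zeta$. A failure of $j$ halves $z_j$, provided that $b_j\le B$.

For a bounded Lipschitz function $F$ of these processes, let $\cA F$ be four times its drift. The drift is the time derivative between rings plus the sum, over the possible marked rings, of the rate times the resulting jump. Thus
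\begin{equation}
\label{eq:dynkin}
\mE\int_0^T\cA F\,dt=4\,\mE[F(T)-F(0)].
\end{equation}
Our functions have finitely many corners. At almost every time when a process sits at a corner its derivative is zero, so either one-sided derivative may be used there.

Let $g(z)=z-1-q\log z$ on $[\frac12,1+\frac p3]$, and extend $g$ continuously to $[0,\infty)$ by constants. It is $1$-Lipschitz. Its minimum is $g(q)\ge-p^2(1+p)/2$, where we used $-\log q\ge p+p^2/2$. Its maximum is at most $\log2-\frac12$. Set
\[
\theta_j=\frac1{1+4a_j},\qquad G=\frac13\sum_jP_{ij}\theta_j\,g(z_j)\in[-0.002,\,0.065].
\]
Finally, write $\widehat\zeta=\min\{\zeta,p/3\}$ and
\[
\ell(\zeta)=p\widehat\zeta+\widehat\zeta^{\,2}+\frac{5p}3(\zeta-\widehat\zeta).
\]
This is the parabola $p\zeta+\zeta^2$, continued along its tangent beyond $p/3$. Hence $\ell(\zeta)\le p\zeta+\zeta^2$ always, and $\ell(\zeta)\le\frac53p\zeta$ for $\zeta\ge0$.

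\begin{lemma}
\label{lm:G}
We have $\displaystyle\cA G\ge-\frac23\av{\ell(\zeta)}+\frac{p\gamma_i}{300}-\iota$.
\end{lemma}

\begin{proof}
Put $J(z)=pg(z/2)+qg(q)-g(z)$. A message of $j$ is lost with probability at least $p$, and $g\ge g(q)$. So the mean jump of $g(z_j)$ at a ring of $j$ is at least $J(z_j)-\one\{b_j>B\}$. Since $4a_j\theta_j=1-\theta_j$,
\begin{equation}
\label{eq:AG}
\cA G\ge\frac23\sum_jP_{ij}\Big[-\theta_jz_jg'(z_j)\av\zeta+(1-\theta_j)\frac{J(z_j)}2\Big]-\iota .
\end{equation}
Let $\mu=\av{\widehat\zeta}\le\av\zeta$ and
\[
H_j=p\mu+\widehat\zeta_j^{\,2}-\widehat\zeta_j\mu+\mu^2+\frac{4p}3(\av\zeta-\mu)+\frac p3(\zeta_j-\widehat\zeta_j).
\]
Then $\av H=\av{\ell(\zeta)}$. Minimizing the first four terms over $\mu$ shows that
\begin{equation}
\label{eq:H}
H_j\ge\frac14(3\widehat\zeta_j-p)(\widehat\zeta_j+p)+\frac p3(\zeta_j-\widehat\zeta_j).
\end{equation}

\medskip\noindent{\bf Claim 1.} $z_jg'(z_j)\av\zeta\le H_j$.

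If $z_j\notin(\frac12,1+\frac p3)$, the left side is $0$, and $H_j\ge0$ by \eqref{eq:H}. Otherwise $z_jg'(z_j)=\zeta_j+p\le4p/3$, and
\[
(\zeta_j+p)\av\zeta\le(\zeta_j+p)\mu+\frac{4p}3(\av\zeta-\mu)=H_j-(\zeta_j-\mu)^2 .
\]

\medskip\noindent{\bf Claim 2.} $H_j+J(z_j)/2\ge p/200$.

We drop the index $j$. For $\zeta\ge-\frac12$, the inequality $\zeta-\log(1+\zeta)\le\zeta^2$ gives $g(z)\le p\widehat\zeta+\widehat\zeta^{\,2}$. This remains true for $\zeta<-\frac12$, where $g$ is constant and the right side is decreasing. We also have $g(z/2)\ge g(\frac12)-\zeta_+/2$ and $qg(q)\ge-p^2/2$. Using \eqref{eq:H} and $\zeta_+=\widehat\zeta_++(\zeta-\widehat\zeta)$, we get
\[
H+\frac{J(z)}2\ge\frac p2\,g\Big(\frac12\Big)-\frac{p^2}2+\frac14\big(\widehat\zeta^{\,2}-p\widehat\zeta_+\big).
\]
The last term is at least $-p^2/18$, because $\widehat\zeta\le p/3$. So the right side is at least
\[
\frac p2\Big(\log2-\frac12-p\Big(\log2+\frac{10}9\Big)\Big)\ge\frac p2(0.193-0.181)\ge\frac p{200}.
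\]

By the two claims, the bracket in \eqref{eq:AG} is at least $-H_j+(1-\theta_j)p/200$. The lemma follows because $1-\theta_j\ge a_j/(1+a_j)$.
\end{proof}

Next we combine $G$ with a function of $D$. Let
\[
\beta=\frac\lambda{\lambda+D}=\frac{\Lambda_0}\Lambda,\qquad r=\beta D=\lambda(1-\beta),
\]
and let $\beta_1\in[\frac{56}{57},1]$ be the value of $\beta$ at $D=1/60$. Define
\[
W(D,G)=\Psi(D)+\Phi(D)\,G,\qquad \Phi=\min\{1,\beta/\beta_1\},
\]
where $\Psi$ is continuous, $\Psi(0)=0$, and
\[
\Psi'(D)=\begin{cases}1-10D,&D<1/60,\\ (0.76-r/4)\,\beta^2,&D>1/60.\end{cases}
\]
As $\int_0^\infty\beta^2\,dD=\lambda$, we have $|W|\le1$ on the range of $(D,G)$.

\begin{lemma}
\label{lm:W}
For $D\ge-p/3$, $G\in[-0.002,0.065]$ and $\zeta\ge-1$ we have $\partial_DW\ge0$ and
\begin{equation}
\label{eq:W}
\partial_DW\cdot f(D,\zeta)+3r\ge\frac23\,\Phi\,\ell(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
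Suppose first that $D\le1/60$. Then $\Phi=1$ and $\partial_DW=\psi:=1-10D\in[\frac56,\frac43]$. Since $\lambda+D\ge q\ge\frac9{10}$, we have $r=D-D^2/(\lambda+D)\ge D-\frac{10}9D^2$. The left side of \eqref{eq:W} minus the right side is therefore at least
\[
\frac{80}3D^2-(4\psi+10k)D\zeta+\Big(\psi-\frac23\Big)\zeta^2 .
\]
This form is nonnegative if $(4\psi+\frac23)^2\le\frac{320}3(\psi-\frac23)$. At the endpoints $\psi=\frac56$ and $\psi=\frac43$ this reads $16\le\frac{160}9$ and $36\le\frac{640}9$. Convexity gives it in between.

Now let $D>1/60$. Then $0.016\le r\le1$ and $\partial_DW=\psi\beta^2$, where now
\[
\psi=0.76-\frac r4-\frac G{\lambda\beta_1}\in\Big[0.68-\frac r4,\;0.77-\frac r4\Big],
\]
because $1/(\lambda\beta_1)\le1.1$. With $\omega=\beta\zeta$, the left side of \eqref{eq:W} equals
\begin{equation}
\label{eq:left}
\psi\omega^2+\psi(k\beta-4r)\omega+3r(1-\psi\beta).
\end{equation}

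If $\zeta\le0$, then $|\omega|\le1$ and $|\zeta|\le|\omega|+r/\lambda$. The right side of \eqref{eq:W} is
\[
\frac1{\beta_1}\Big(k\omega+\frac23|\omega||\zeta|\Big)\le k\omega+0.68\,\omega^2+0.73\,r|\omega| .
\]
On the other hand, \eqref{eq:left} is at least $k\omega+0.68\,\omega^2+(4\psi-\frac14)r|\omega|$. This suffices, since $\psi\ge0.43$.

If $\zeta>0$, the right side of \eqref{eq:W} is at most $10p\,\omega/(9\beta_1)\le0.114\,\omega$. As $\beta\le1-r$, it is enough to show
\[
\psi\omega^2-(4\psi r+0.114)\,\omega+3r(1-\psi+\psi r)\ge0 .
\]
The discriminant is nonpositive if
\[
4\psi r+0.912+\frac{0.013}{\psi r}\le12(1-\psi).
\]
Here $\psi r\ge r(0.68-r/4)\ge0.01$. So the left side is at most $3r+2.3$, while the right side is at least $3r+2.76$.
\end{proof}

\begin{lemma}
\label{lm:sharp}
If $\mE I\le1$, there is a deterministic $t\in[0,T]$ with
\[
\mE\frac1{\Lambda(t)}\le\frac1{\Lambda_0+p\gamma_i/900}+\frac9T .
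\]
\end{lemma}

\begin{proof}
Since $D$ is continuous, $\cA W=\partial_DW\cdot4D'+\Phi\,\cA G$. Apply \eqref{eq:D}, Lemma~\ref{lm:G}, and the average of \eqref{eq:W} over the $\zeta_j$. As $1/\Lambda\le\Phi\le1$, we obtain
\[
\cA W\ge-3r+\frac{p\gamma_i}{300\Lambda}-\iota
=\Big(3\lambda\Lambda_0+\frac{p\gamma_i}{300}\Big)\frac1\Lambda-3\lambda-\iota .
\]
By \eqref{eq:dynkin} and $|W|\le1$, the time average of $(3\lambda\Lambda_0+p\gamma_i/300)\,\mE[1/\Lambda]$ over $[0,T]$ is at most $3\lambda+9/T$. The claim follows from $\lambda\le1\le3\lambda\Lambda_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:local}]
We choose $T$, $B$ and $L$ in this order. The last expression in \eqref{eq:Lambda} is positive on $[1,1+R_1)$. Hence, for $T$ large in terms of $p$ and $\eps$ only, $1/\Lambda(T)\le1/(1+R_1)+\eps/3$. Take such a $T\ge\max\{1,27/\eps\}$. By \eqref{eq:bad} we can then choose $B$ so that $\mP(\cB)\le\eps/3$ and $\mE I\le1$. Using Lemma~\ref{lm:sharp} for the second choice of $\Lambda^{(i)}$, in both cases we have a time $t\le T$ with
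\[
\mE[1/\Lambda(t)]\le1/\Lambda^{(i)}+\eps/3 .
\]

Write $u=u(t)$, and note that $\inf_c\mE[(cu-1)^2\mid\cG]=1-1/\Lambda(t)$. Let $c_0=1+e^{T/2}$ and $L\ge c_0$. With conditional probability at least $e^{-T}$ node $i$ has no ring in $(0,t]$, and then $u=1$. So $\mE[\varphi(cu)\mid\cG]\ge1$ for $c\ge c_0$. For $c\le c_0$ we have $cu\le c_0(1+BN)$, where $N$ is Poisson with mean $T$ and independent of $\cG$. For $L$ large in terms of $T,B,\eps$, replacing $(cu-1)^2$ by $\varphi(cu)$ thus lowers the conditional expectation by at most $\eps/3$. Altogether,
\[
\inf_{c>0}\mE[\varphi(cu)\mid\cG]\ge1-1/\Lambda(t)-\eps/3 .
\]
Finally, $\varphi\le1$ on $[0,1]$, $\varphi$ is nondecreasing on $[1,\infty)$, and $u\le v_i(t)$ with equality outside $\cB$. Hence $\varphi(cv_i(t))\ge\varphi(cu)-\one_\cB$ for every $c$. Taking expectations completes the proof.
\end{proof}

\subsection{From single nodes to the network}

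Two difficulties remain. The coefficients of different nodes are dependent, and their common normalization is random. We handle both by showing that each coefficient is influenced by few faster nodes.

Number the nodes so that $a_1\le\dots\le a_n$. For the walk started at $j$, and for $i>j$, let $A_i$ be the event that it visits $i$ during $[0,t_i]$. Put $Z=\sum_{i>j}\one_{A_i}$.

\begin{lemma}
\label{lm:visits}
There is a constant $C_T$, depending only on $T$, such that for all $j$
\[
\mE\,\mathbf P_j(Z>C_T\log n)\le2n^{-3}.
\]
\end{lemma}

\begin{proof}
We average over rings and coins, so $X$ is a Markov chain. Let $\sigma_1<\sigma_2<\cdots$ be the times $s$ at which it jumps to a node $i>j$ with $s\le T/a_i$. There are at least $Z$ such times, and all are at most $T/a_j$. Also $\mP(\sigma_1<n^{-3}/a_j)\le n^{-3}$, since the chain must first leave $j$.

Given the past at $\sigma_l$, the chain stays at its new node $i$ until time $2\sigma_l$ with probability $e^{-a_i\sigma_l/2}\ge e^{-T/2}$. In that case $\sigma_{l+1}\ge2\sigma_l$. If $\sigma_1\ge n^{-3}/a_j$ and $\sigma_{d+1}$ exists, this can happen for at most $\log_2(Tn^3)$ indices $l\le d$. Hence
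\[
\mP(Z>d)\le n^{-3}+\mP\big(\mathrm{Bin}(d,e^{-T/2})\le\log_2(Tn^3)\big),
\]
and the Chernoff bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eps>0$ and take $T$, $L$ and $t_i$ from Proposition~\ref{prp:local}. Constants $C$ below depend only on $\eps,p,\bar p$. Put $t_*=T/a_1$, normalize $\|v(-t_*)\|_\infty=1$, and abbreviate $v_i=v_i(0)\le1$. Let $\cG_i$ be generated by all marked rings except those of $i$ after time $-t_i$. Let $\rho_i$ denote $\rho_i(t_i)$, shifted in time by $-t_i$. Since $v_i(-t_i)$ is $\cG_i$-measurable, for every $c>0$
\begin{equation}
\label{eq:Delta}
\varphi(cv_i)\ge\rho_i+\Delta_i(c),\qquad\text{where }
\Delta_i(c)=\varphi(cv_i)-\mE[\varphi(cv_i)\mid\cG_i].
\end{equation}
The function $\varphi$ is Lipschitz and is constant beyond $L+1$. So for some $K=K(L)$,
\begin{equation}
\label{eq:lip}
|\varphi(y)-\varphi(y')|\le K\,\frac{y-y'}{1+y}\qquad(0\le y'\le y).
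\end{equation}

\medskip\noindent{\bf Claim.} For every fixed $c\in[1,n^2]$ we have $\mE\big(\frac1n\sum_i\Delta_i(c)\big)^2\le C\log n/n$.

By \eqref{eq:walk}, $v_j=\mathbf E_j\Xi$ with $\Xi=\xi_{t_*}v_{X_{t_*}}(-t_*)\in[0,1]$. For $i>j$ put $v_j^{(i)}=\mathbf E_j[\Xi\one_{A_i^c}]$, and define $\Delta_j^{(i)}$ like $\Delta_j$, with $v_j^{(i)}$ in place of $v_j$. The variable $v_j^{(i)}$ does not depend on the rings of $i$ after $-t_i$. Neither does $\Delta_j^{(i)}$, because conditioning on $\cG_j$ only integrates out rings of $j$. Thus $\mE[\Delta_i\Delta_j^{(i)}]=0$, and
\[
|\mE[\Delta_i\Delta_j]|\le2L^2\,\mE\big|\varphi(cv_j)-\varphi(cv_j^{(i)})\big| .
\]
With $d=C_T\log n$,
\[
\sum_{i>j}\big(v_j-v_j^{(i)}\big)=\mathbf E_j[\Xi Z]\le d\,v_j+n\,\mathbf P_j(Z>d).
\]
By \eqref{eq:lip} and Lemma~\ref{lm:visits}, we get $\sum_{i>j}|\mE[\Delta_i\Delta_j]|\le2L^2K(d+2)$. Summing over $j$ and using $|\Delta_j|\le L^2$ proves the claim.

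\medskip
Realize $\tau$ as the direction of $v(0)$. For $c_*=\sum_iv_i/\sum_iv_i^2$ we have
\[
1-\frac1Q=\frac1n\sum_i(c_*v_i-1)^2\ge\frac1n\sum_i\varphi(c_*v_i).
\]
Lemma~\ref{lm:growth}, applied to node $1$, shows that $\|v(0)\|_\infty\ge1/n$ with probability at least $1-T/\log n$. On this event $1\le c_*\le n^2$. The powers of $1+\eps/K$ in $[1,n^2]$ form a grid of at most $C\log n$ points. By \eqref{eq:lip}, rounding $c_*$ down to this grid changes each $\varphi(c_*v_i)$ by at most $\eps$. By the Claim, the maximum of $|\frac1n\sum_i\Delta_i(c)|$ over the grid has mean at most $C\log n/\sqrt n$. Now \eqref{eq:Delta}, $\rho_i\le1$ and Proposition~\ref{prp:local} give
\[
\frac1{1+R}\le\mE\frac1Q\le\frac1n\sum_i\frac1{\Lambda^{(i)}}+2\eps+\frac T{\log n}+\frac{C\log n}{\sqrt n}.
\]
The bound is uniform over networks, and $\eps$ is arbitrary. The choice $\Lambda^{(i)}=1+R_1$ gives \eqref{eq:lowerall}. For the second choice of $\Lambda^{(i)}$, use $(\Lambda_0+y)^{-1}\le\Lambda_0^{-1}(1-0.9y/\Lambda_0)$ for $0\le y\le1/9$. It shows that
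\[
\frac1n\sum_i\frac1{\Lambda^{(i)}}\le\frac1{\Lambda_0}\Big(1-\frac{p\Gamma}{1000\Lambda_0}\Big)\le\frac1{\Lambda_0+p\Gamma/1000},
\]
which gives \eqref{eq:lowersharp}.
\end{proof}

\section{Proof of the upper bounds}
\label{sec:upper}

Now $p_e=p\in(0,1)$ on all edges, and again $\Lambda_0=1+R_0$. Both constructions have a hub, labelled $0$, with a small rate $a$, and leaves of rate $1$ that send only to the hub.

Normalize $v_0(0)=1$. Let $N_j(t)$ count the rings of $j$ in $(-t,0]$, and let $-\sigma_1>-\sigma_2>\cdots$ be the rings of the hub before time $0$. By \eqref{eq:dual},
\[
v_0(-t)\le h(t):=2^{N_0(t)},\qquad v_0(-t)=1\quad\text{for }0\le t<\sigma_1 .
\]
Let a leaf $i$ have rings $-s_1>-s_2>\cdots$ before time $0$, with delivery indicators $\chi_1,\chi_2,\dots$. Then
\begin{equation}
\label{eq:leaf}
v_i(0)=\sum_{k\ge1}2^{-k}\chi_k\,v_0(-s_k).
\end{equation}
Indeed, after iterating \eqref{eq:dual} back to time $-t$, the remainder is at most $2^{N_0(t)-N_i(t)}v_i(-t)/v_0(-t)$. For $a<1$ this tends to $0$ in probability, because the last ratio is stationary.

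For integers $l\ge0$ define
\[
V_i^{(l)}=\sum_{k\ge1}2^{-k}\chi_k\min\{h(s_k),2^l\},\qquad V_i=\lim_{l\to\infty}V_i^{(l)}\ge v_i(0).
\]
The variables $V_i^{(0)}$ are i.i.d., with mean $q$ and variance $pq/3$. Their second moment is therefore $q^2\Lambda_0$. We have $V_i^{(l)}\le2^l$ and $V_i^{(l)}-V_i^{(l-1)}\le2^{l-N_i(\sigma_l)}$. Moreover $\mE2^{-N_i(\sigma_l)}=\mE e^{-\sigma_l/2}\le(2a)^l$. So for integers $d,l\ge1$,
\begin{equation}
\label{eq:moments}
\mE\big[(V_i^{(l)})^d-(V_i^{(l-1)})^d\big]\le d\,(2^{d+1}a)^l .
\end{equation}

\subsection{The star}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
By \eqref{eq:leaf}, $V_i^{(0)}-2^{-N_i(\sigma_1)}\le v_i(0)\le V_i$. With \eqref{eq:moments} this gives $\mE|v_i(0)^d-(V_i^{(0)})^d|=O(a)$ for $d=1,2$, uniformly in $n$. Summing over the leaves, the law of large numbers shows that
\[
Q=\frac{\frac1n\big(1+\sum_iv_i(0)^2\big)}{\big(\frac1n(1+\sum_iv_i(0))\big)^2}\longrightarrow\Lambda_0
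\]
in probability. It remains to prove uniform integrability.

Let $S$ consist of the hub and the leaves that it addresses during $(-1,0]$. In this interval the nodes of $S$ send only to nodes of $S$, so $1=v_0(0)\le\max_{j\in S}v_j(-1)$. Consequently, for $0\le t\le1$,
\[
\frac1{v_0(-t)}\le\frac{2^{N_0(1)}}{v_0(-1)}\le U:=2^{N_0(1)}\max_{j\in S}\frac{v_j(-1)}{v_0(-1)} .
\]
The ratios at time $-1$ are independent of the rings in $(-1,0]$, and for a leaf they are distributed as $v_i(0)$. Thus
\[
\mE U^8\le\mE\big[2^{8N_0(1)}(1+N_0(1)\,\mE V_i^8)\big],
\]
which stays bounded as $a\to0$ by \eqref{eq:moments}.

Except on an event of probability exponentially small in $n$, at least $qn/2$ leaves have $s_1\le1$ and $\chi_1=1$. Each of them has $v_i(0)\ge1/(2U)$, so
\[
Q\le\frac{16U^2}{q^2}\cdot\frac1n\Big(1+\sum_iV_i^2\Big).
\]
By the Cauchy--Schwarz inequality the right side is bounded in $L^2$ for large $n$. The exceptional event contributes $o(1)$ to $\mE Q$, since $Q\le n$. Hence $\mE Q\to\Lambda_0$.
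\end{proof}

\subsection{A better network for high failure rates}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Take the hub, $n-3$ leaves, and two further nodes $y,y'$ of rate $1$. The hub and $y'$ send only to $y$. Node $y$ sends to $y'$ with probability $1-\delta$, and to a uniformly chosen leaf otherwise. For $0<\delta<1$ this is a network. Fix a hub rate $a<1/16$, so that $a<p/2$. We let $\delta\to0$, then $n\to\infty$, and finally choose $a$ small.

\medskip\noindent{\bf Claim 1.} For fixed $n$, as $\delta\to0$, we have $v_y(0),v_{y'}(0)\to0$, and $v_i(0)\to V_i$ for every leaf, in probability.

Use the same rings of the hub and the leaves for all $\delta$. Apply \eqref{eq:walk} from $y$ or $y'$, stopping at time $t$ or on leaving $\{y,y'\}$. The walk is still in this set at time $s$, with $\xi_s=1$, with probability at most $e^{-ps/2}$. It leaves at rate at most $\delta/2$. Until it leaves, it is independent of the rings of the hub and the leaves.

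The contribution of walks that have not left by time $t$ is at most a variable of mean at most $e^{-pt/2}\,\mE h(t)=e^{(a-p/2)t}$, times the stationary ratio $\max\{v_y(-t),v_{y'}(-t)\}/v_0(-t)$. It tends to $0$ in probability as $t\to\infty$. For a leaf, $v_i(-s)$ is at most $h(s)$ times the time shift of $V_i$, and this product has mean $e^{as}\,\mE V_i$. Therefore
\[
\mE v_y(0),\ \mE v_{y'}(0)\le\frac\delta2\,\mE V_i\int_0^\infty e^{(a-p/2)s}\,ds=O(\delta).
\]
Just before time $-\sigma_l$, the ratio $v_y/v_0$ has the same law as at time $0$. So the factor by which $v_0$ changes at that ring tends to $1/2$ in probability. The claim follows from \eqref{eq:leaf}, whose terms are dominated by those of the convergent series for $V_i$.

\medskip\noindent{\bf Claim 2.} $\displaystyle 1+\limsup_n\Ropt_n(p)\le\mE\,\frac{\mE[V_i^2\mid h]}{\mE[V_i\mid h]^2}$.

By Claim 1 and $Q\le n$, we have $1+\Ropt_n(p)\le\mE[n(1+\sum_iV_i^2)/(1+\sum_iV_i)^2]$. Given $h$, the $V_i$ are i.i.d., so the integrand converges almost surely to the ratio in the claim. It is also uniformly integrable. Indeed, it is at most $n$, the averages $\frac1n\sum_iV_i^2$ are uniformly integrable, and $\frac1n\sum_iV_i\ge\frac1n\sum_iV_i^{(0)}\ge q/2$ except with exponentially small probability. This proves Claim 2.

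\medskip
Since $\mE[V_i\mid h]\ge\mE[V_i^{(1)}\mid h]\ge q$, inequality \eqref{eq:moments} lets us replace $V_i$ by $V_i^{(1)}$ in this upper bound at a cost of $O(a^2)$. Condition on $h$, and put $N=N_i(\sigma_1)$ and $x=e^{-\sigma_1/4}$. Then $2^{-N}$ has mean $x^2$ and $4^{-N}$ has mean $x^3$. We can write
\[
V_i^{(0)}=A+2^{-N}V',\qquad V_i^{(1)}=A+2\cdot2^{-N}V',
\]
where $\mE[A\mid N]=q(1-2^{-N})$, and $V'$ is a copy of $V_i^{(0)}$ independent of $(A,N)$. It follows that
\[
\mE[V_i^{(1)}\mid h]=q(1+x^2),\qquad
\mE[(V_i^{(1)})^2\mid h]=q^2\big(\Lambda_0+2x^2-2x^3+3\Lambda_0x^3\big).
\]
The ratio of the second quantity to the square of the first is
\[
\Lambda_0+\frac{x^2(1-x)(\Lambda_0x-2R_0)}{(1+x^2)^2}.
\]
The variable $x$ has density $4ax^{4a-1}$ on $(0,1)$. So, as $a\to0$,
\[
\limsup_n\Ropt_n(p)\le R_0+4a\int_0^1\frac{x(1-x)(\Lambda_0x-2R_0)}{(1+x^2)^2}\,dx+o(a).
\]
For $p\ge1/2$ we have $\Lambda_0\le4R_0$, so $\Lambda_0x-2R_0\le2R_0(2x-1)$. The function $x(1-x)(2x-1)$ is odd about $1/2$, and $(1+x^2)^{-2}$ is strictly decreasing. Hence the integral is negative, and a small $a$ proves the theorem.
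\end{proof}

\section{Proof of the bounds for two nodes}
\label{sec:two}

\begin{proof}[Proof of Proposition~\ref{prp:two}]
Let $\nu$ be the law of $y=\tau_1-\tau_2$, so that $R=\mE y^2$. By \eqref{eq:dual}, a delivered message maps $y$ to $y/(2\pm y)$, and a lost one maps it to $(3y\pm1)/(3\pm y)$. In both cases the two signs are equally likely. Denote these Markov kernels by $\mathsf D$ and $\mathsf F$. Stationarity reads $\nu=q\,\mathsf D\nu+p\,\mathsf F\nu$, which is the two-node relation of \cite{GH}. Taking second moments gives $R=q\,\mE S(y^2)+p\,\mE F(y^2)$, where
\[
S(t)=\frac{t(4+t)}{(4-t)^2},\qquad F(t)=9-\frac{208}{9-t}+\frac{1152}{(9-t)^2}.
\]
On $[0,1]$ we have $t/4\le S(t)\le5t/9$. The function $F$ is convex there, with $F(0)=\frac19$, $F'(0)=\frac{16}{27}$ and $F(1)=1$. Hence
\[
\frac{qR}4+p\Big(\frac19+\frac{16R}{27}\Big)\le R\le\frac{5qR}9+p\Big(\frac19+\frac{8R}9\Big),
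\]
which rearranges to the two bounds.

Iterating the stationarity equation gives $\nu=p\sum_{k\ge0}q^k\,\mathsf D^k\mathsf F\nu$. The second moment of $\mathsf D^k\mathsf F\nu$ is at most $(5/9)^k$. By the upper bound, $\nu\to\delta_0$ weakly as $p\to0$. So $R/p$ tends to the sum over $k$ of the second moments of $\mathsf D^k\mathsf F\delta_0$. Under $\mathsf F\delta_0$ we have $1/|y|=3$, and $\mathsf D$ maps $1/|y|$ to $2/|y|\pm1$. Thus under $\mathsf D^k\mathsf F\delta_0$ the variable $1/|y|$ is uniform on $\{2m+1:2^k\le m<2^{k+1}\}$. This gives the stated series.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For failure probabilities up to $1/10$, no choice of graph and transmission frequencies brings the error of push-sum asymptotically below $p/(3(1-p))$, and a star with a slow hub reaches this value. The comparison concerns accuracy only. It places no constraint on the convergence time or on the number of messages a node receives.

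Several questions remain open. The constant $1/10$ comes from our choice of verification function, and we do not know for which $p$ between $1/10$ and $1/2$ the star is optimal. For $p\ge1/2$ we know only that the limit points of $\Ropt_n(p)$ lie in $[R_1,R_0)$. We have also not determined the true order of the correction $\eps_n$, which would be needed to apply Theorem~\ref{thm:lower} to networks of moderate size.

\end{document}
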